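\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gap}{Gap}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\title{\Large Optimal Convergence Rates for Convex--Concave Saddle Point Problems with Quadratic Growth of the Duality Gap}
\author{Claude}
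\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the first-order oracle complexity of smooth convex--concave saddle point problems whose primal and dual functions both grow quadratically. This condition is weaker than two-sided quadratic functional growth and than metric subregularity. When the saddle point is unique, we prove that reaching a small relative duality gap $\eps$ takes $\Theta(\kappa\log^2(1/\eps))$ gradient evaluations, where $\kappa$ is the condition number. Earlier bounds under such growth were polynomial in $1/\eps$. The lower bound holds even if the primal function is strongly convex and the dual function is strongly concave, so these properties do not allow a dimension-free linear rate. Without uniqueness, the complexity is $\Theta(\kappa/\sqrt\eps)$. Both lower bounds hold for randomized methods, and one restarted method attains both without knowing the growth modulus. The extra logarithm comes from a log-Lipschitz error bound, which we show is sharp.
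\end{abstract}

\section{Introduction}
Let $X$ and $Y$ be nonempty compact convex subsets of Euclidean spaces, and let $f$ be smooth, convex in $x$ and concave in $y$. We consider the saddle point (SP) problem
\begin{equation}\label{eq:sp}
\min_{x\in X}\max_{y\in Y}f(x,y).
\end{equation}
Its primal function, dual function and duality gap are
\[
P(x)\triangleq\max_{y\in Y}f(x,y),\qquad D(y)\triangleq\min_{x\in X}f(x,y),\qquad \Gap(x,y)\triangleq P(x)-D(y).
\]

In smooth convex minimization, quadratic functional growth (QFG) can replace strong convexity at no cost in the rate \cite{NNG}. Melcher, Jalilzadeh and Yazdandoost Hamedani \cite{MJH} asked how this principle extends to \eqref{eq:sp}. They proved linear convergence under \emph{two-sided QFG}, which requires $f(\cdot,y^*)$ and $-f(x^*,\cdot)$ to grow quadratically for each saddle point $(x^*,y^*)$. Because the opponent is frozen, this condition sees none of the growth produced by the coupling. It already fails for $f(x,y)=xy$.

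Solving \eqref{eq:sp} means minimizing the two convex functions $P$ and $-D$. It is therefore natural to impose QFG on these functions, or equivalently on the duality gap. We call this \emph{quadratic duality-gap growth} (QDG). The standard sufficient conditions for linear convergence all imply it. Is QDG itself sufficient? If not, what is the best rate under it? This paper answers both questions.

\subsection{Related Work}
\noindent\textbf{Minimization Problems.}
For a convex function, quadratic growth is equivalent to metric subregularity of the subdifferential \cite{AG,DL}. Necoara, Nesterov and Glineur \cite{NNG} showed that under QFG the gradient method and a restarted accelerated method keep their rates from the strongly convex case.

\smallskip
\noindent\textbf{Saddle Point Problems.}
For strongly convex--strongly concave $f$ with equal moduli, the optimal complexity is of order $\kappa\log(1/\eps)$ \cite{ZHZ}. Linear rates also hold under two-sided QFG \cite{MJH}, sharpness of the duality gap \cite{GPS} or of a normalized gap \cite{AHLL}, and quadratic growth of a \emph{smoothed} gap \cite{Fercoq}. Under quadratic growth of $P$ itself, the best general bound we know is $\widetilde O(\eps^{-1/2})$, proved for bilinear coupling in \cite{HOPS}. This order cannot be improved when only one side has curvature \cite{OX}. For conic linear programs, Xiong and Freund \cite{XF} bound the cost of a restarted primal--dual method through the geometry of the sublevel sets of the gap.

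\smallskip
\noindent\textbf{Variational Inequalities.}
Linear convergence is usually derived from metric subregularity of the optimality system. For conic programs this property is locally equivalent to uniform growth of the primal and dual \emph{augmented} Lagrangians \cite{DLY}, and it can fail under growth of the dual function \cite{CST}. It has been deduced from separate primal and dual conditions when there is additional structure: for quadratic semidefinite programs in \cite{HSZ}, and for composite problems under rank, strong convexity or residual comparison hypotheses in \cite{LL}. Theorem~\ref{thm:eb} and Corollary~\ref{cor:sharp} show that, at a unique saddle point, exactly one logarithm is lost when there is no such structure.

\paragraph{Contribution}
Let $L$ be the smoothness constant, $\mu$ the growth modulus, $\kappa=L/\mu$, and $R$ the diameter of $X\times Y$. The table gives the number of gradient evaluations needed to reach $\Gap\le\eps\mu R^2$, in the worst case over all dimensions, when $\kappa$ exceeds an absolute constant and $\eps\le\kappa^{-3}$.
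\begin{center}
\begin{tabular}{lll}
\hline
Assumption & Complexity & Theorems\\
\hline
Two-sided QFG & $O(\kappa\log(1/\eps))$ & \ref{thm:upper}\\
$P$ and $-D$ strongly convex & $\Theta(\kappa\log^2(1/\eps))$ & \ref{thm:upper}, \ref{thm:lower}\\
QDG with a unique saddle point & $\Theta(\kappa\log^2(1/\eps))$ & \ref{thm:upper}, \ref{thm:lower}\\
QDG & $\Theta(\kappa/\sqrt\eps)$ & \ref{thm:upper}, \ref{thm:multi}\\
\hline
\end{tabular}
\end{center}
The two middle rows are the main result. They say that the optimal error after $N$ evaluations is $\exp(-\Theta(\sqrt{N/\kappa}))$, up to a factor polynomial in $\kappa$. The same is true for bilinear coupling with a proximal term (Corollary~\ref{cor:bilinear}). The lower bound in the last row is also new, to our knowledge. The upper bounds in the first and last rows follow from standard restart arguments and are included for comparison.

\section{Assumptions and Definitions}
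\paragraph{Notation}
Norms are Euclidean or spectral. We write $z=(x,y)$ and $Z=X\times Y$. The projection onto $Z$ is $\mathcal P_Z$ and the normal cone is $\mathcal N_Z$. We set $t_+=\max\{t,0\}$ and $\log_2^+t=(\log_2t)_+$. The diagonal Hessian blocks of $f$ are $f_{xx}$ and $f_{yy}$, and $f_{yx}$ is the Jacobian of $\nabla_yf$ with respect to $x$. For a square matrix $B$, symmetric or not, $B\succeq aI$ means $\ip{Be}{e}\ge a\|e\|^2$ for all $e$. The constants $c$ and $C$, and those hidden in $O$, $\Omega$ and $\Theta$, are absolute.

\begin{assumption}[Convexity and Smoothness]\label{as:main}
The set $Z$ has diameter at most $R$. The function $f$ is continuously differentiable near $Z$ and convex--concave on $Z$, and $F\triangleq(\nabla_xf,-\nabla_yf)$ is $L$-Lipschitz on $Z$.
\end{assumption}

This assumption is in force unless stated otherwise. The set of saddle points is a nonempty product $Z^*=X^*\times Y^*$, with optimal value $f^*$. It is the zero set of the maximal monotone operator $T\triangleq F+\mathcal N_Z$. For $z,z'\in Z$ and $w\in T(z)$, convexity and concavity give
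\begin{equation}\label{eq:basic}
f(x,y')-f(x',y)\le\ip{w}{z-z'},\qquad\text{and hence}\qquad \Gap(z)\le R\|w\|.
\end{equation}

\begin{definition}[Two-Sided QFG \cite{MJH}]
Problem \eqref{eq:sp} has two-sided QFG with modulus $\mu>0$ if $f(x,y^*)-f(x^*,y)\ge\frac\mu2\dist(z,Z^*)^2$ for all $z\in Z$ and $z^*\in Z^*$.
\end{definition}

\begin{definition}[Metric Subregularity]
Problem \eqref{eq:sp} is metrically subregular with modulus $\nu>0$ if $\nu\dist(z,Z^*)\le\|w\|$ for all $z\in Z$ and $w\in T(z)$.
\end{definition}

\begin{definition}[QDG]
Problem \eqref{eq:sp} has quadratic duality-gap growth with modulus $\mu>0$ if $\Gap(z)\ge\frac\mu2\dist(z,Z^*)^2$ for all $z\in Z$. Equivalently,
\[
P(x)-f^*\ge\tfrac\mu2\dist(x,X^*)^2\ \text{ on }X,\qquad f^*-D(y)\ge\tfrac\mu2\dist(y,Y^*)^2\ \text{ on }Y.
\]
\end{definition}

Unequal moduli can be made equal by rescaling one variable. If $P$ and $-D$ are $\mu$-strongly convex, then QDG holds with modulus $\mu$ and the saddle point is unique.

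\begin{definition}[Complexity]
A first-order method is given $X$, $Y$, $L$ and $\mu$. It makes $N$ queries in $Z$, receives $f$ and $F$ at each, and returns $\hat z=(\hat x,\hat y)\in Z$. Each query, and the output, is a measurable function of the earlier answers and a random seed. A point $z$ is an $\eps$-solution if $\Gap(z)\le\eps\mu R^2$. The complexity of a class is the least $N$ for which some method returns an $\eps$-solution with probability at least $1/2$ on every member of the class, in every dimension.
\end{definition}

We first check that QDG is the weakest of the three conditions.

\begin{proposition}\label{prop:weak}
Two-sided QFG with modulus $\mu$ implies QDG with modulus $\mu$ and metric subregularity with modulus $\mu/2$. Metric subregularity with modulus $\nu$ implies QDG with modulus $\nu/2$.
\end{proposition}
\begin{proof}
The first sentence follows from $\Gap(z)\ge f(x,y^*)-f(x^*,y)$ and from \eqref{eq:basic} with $z'$ the projection of $z$ onto $Z^*$. For the second, let $z^+$ solve $\nu(z-z^+)\in T(z^+)$. Subregularity at $z^+$ gives $\dist(z,Z^*)\le2\|z-z^+\|$. Inequality \eqref{eq:basic} at $z^+$ gives $\Gap(z)\ge f(x,y^+)-f(x^+,y)\ge\nu\|z-z^+\|^2$.
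\end{proof}

\noindent\textbf{Example 1.}
For $f=xy$ on $[-1,1]^2$ we have $\Gap(z)=|x|+|y|$, so QDG holds. Two-sided QFG fails because $f(x,0)-f(0,y)=0$.

\smallskip
\noindent\textbf{Example 2.}
For $f=x^2y$ on $[-1,1]\times[0,1]$ we have $\Gap(z)=x^2$ and $Z^*=\{0\}\times[0,1]$, so QDG holds. At $z=(x,0)$ the distance to $Z^*$ is $|x|$, while $\|F(z)\|=x^2$.

\smallskip
Under QDG, \eqref{eq:basic} bounds the distance to $Z^*$ by a multiple of $\|w\|^{1/2}$, and Example~2 shows that this is the right order in general. With a unique saddle point, much more is true.

\begin{theorem}[Log-Lipschitz error bound]\label{thm:eb}
Suppose that QDG holds with modulus $\mu$ and $Z^*=\{z^*\}$. If $z\in Z$, $w\in T(z)$ and $\|w\|\le r$ with $r>0$, then
\[
\|z-z^*\|\le\frac{18\,r}{\mu}\Big(1+\log_2^+\frac{\mu R}{r}\Big).
\]
\end{theorem}
\begin{proof}
Translate so that $z^*=0$ and $f^*=0$. Define the value of the tilted problem,
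\[
V(v,u)\triangleq\min_{x'\in X}\max_{y'\in Y}\big\{f(x',y')-\ip{v}{x'}+\ip{u}{y'}\big\},\qquad M(r)\triangleq\sup_{\|v\|,\|u\|\le r}|V(v,u)|.
\]
The function $V$ is concave in $v$. By the minimax theorem it is convex in $u$.

\noindent\emph{Step 1: bounds on the axes.}
We have $V(v,0)=\min_{x'}\{P(x')-\ip{v}{x'}\}$ and $V(0,u)=\max_{y'}\{D(y')+\ip{u}{y'}\}$. Thus QDG gives
\begin{equation}\label{eq:axes}
-\frac{\|v\|^2}{2\mu}\le V(v,0)\le0\le V(0,u)\le\frac{\|u\|^2}{2\mu}.
\end{equation}
Choosing $x'=0$ or $y'=0$ in the definition of $V$ also shows that $M(r)\le rR$.

\noindent\emph{Step 2: a doubling inequality.}
Let $\|v\|,\|u\|\le r$. Convexity in $u$, the bound $V(v,0)\le0$, and concavity in $v$ give
\[
V(v,u)\le\tfrac12V(v,2u),\qquad \tfrac23V(v,2u)+\tfrac13V(-2v,2u)\le V(0,2u).
\]
Consequently
\[
V(v,u)\le\tfrac34V(0,2u)-\tfrac14V(-2v,2u)\le\frac{3r^2}{2\mu}+\frac14M(2r).
\]
The function $(u,v)\mapsto-V(v,u)$ has the same convexity properties and satisfies \eqref{eq:axes}, so it obeys the same bound. Hence $M(r)\le\frac{3r^2}{2\mu}+\frac14M(2r)$ for all $r>0$. Put $\ell(r)=\log_2^+(\mu R/r)$ and iterate this inequality $J=\lceil\ell(r)\rceil$ times. Since $2^{-J}R\le r/\mu$,
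\begin{equation}\label{eq:M}
M(r)\le\frac{3Jr^2}{2\mu}+2^{-J}rR\le\frac{5r^2}{2\mu}\big(1+\ell(r)\big).
\end{equation}

\noindent\emph{Step 3: from values to solutions.}
Write $w=(v,u)$. The inclusion $w\in T(z)$ says that $z$ is a saddle point of the problem defining $V(v,u)$. Therefore, for all $v'$ and $u'$,
\[
V(v',u)\le V(v,u)-\ip{v'-v}{x},\qquad V(v,u')\ge V(v,u)+\ip{u'-u}{y}.
\]
Taking $v'-v$ and $u'-u$ of length $r$ along $x$ and $y$ gives $r\max\{\|x\|,\|y\|\}\le M(r)+M(2r)$. Now use \eqref{eq:M}, $\ell(2r)\le\ell(r)$ and $25\sqrt2/2<18$.
\end{proof}

\begin{remark}
The proof uses no smoothness. Up to signs, $V$ is the conjugate saddle function of \cite{Rock}. Step~2 resembles the classical proof of Marchaud's inequality \cite{DVL}. The logarithm is also familiar from the function $st\log(s^2+t^2)$, whose pure second derivatives are bounded while its mixed derivative is not.
\end{remark}

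The bound extends to the relative interior of a larger solution set. The behavior in Example~2 can thus occur only near its relative boundary.

\begin{corollary}
Suppose that QDG holds with modulus $\mu$. Let $z\in Z$ have projection $\bar z$ onto $Z^*$, and suppose that $Z^*$ contains the ball of radius $\varrho>0$ about $\bar z$ in its affine hull. Then the bound of Theorem~\ref{thm:eb} holds for $\|z-\bar z\|$, with $\mu$ replaced by $t\mu$, where $t=\varrho/(R+\varrho)$.
\end{corollary}
\begin{proof}
Take $\bar z=0$ and $f^*=0$. Let $X'=X\cap(X^*)^\perp$ and $Y'=Y\cap(Y^*)^\perp$. Then $z\in X'\times Y'$, and restricting the problem to this set only enlarges the normal cone at $z$. Given $x'\in X'$, QDG provides $y'\in Y$ with $f(x',y')\ge\frac\mu2\|x'\|^2$. Let $e$ be the projection of $y'$ onto the span of $Y^*$. Then $\tilde y=-\varrho e/R$ lies in $Y^*$, so $f(x',\tilde y)\ge0$. The point $y''=ty'+(1-t)\tilde y=t(y'-e)$ lies in $Y'$, and concavity gives $f(x',y'')\ge\frac{t\mu}2\|x'\|^2$. The dual side is symmetric. So the restricted problem has QDG with modulus $t\mu$ and the unique saddle point $0$, and Theorem~\ref{thm:eb} applies to it.
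\end{proof}

\section{Proposed Method}
To exploit an error bound, we restart a method that reduces the residual $\|w\|$ at the rate $O(1/k)$. The inner loop of Algorithm~\ref{alg} is a projected form of the anchored extragradient methods of \cite{YR,LK,COZ}. Restarting an anchored method on its residual is also a known device; see \cite{Diak,DLY}. The algorithm needs only $L$. Each inner iteration makes two queries, both in $Z$.

\begin{algorithm}[H]
\caption{Restarted Anchored Extragradient Method}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $L$ and $z^0\in Z$. Set $\rho_0\gets+\infty$.
\FOR{stage $s=0,1,\dots$}
\STATE $z_0\gets z^s$, \ $w_0\gets0$, \ $k\gets0$
\REPEAT
\STATE $a_k\gets(z_0+kz_k)/(k+1)$
\STATE $\tilde z_k\gets\mathcal P_Z\big(a_k-\frac{k}{(k+1)L}w_k\big)$
\STATE $z_{k+1}\gets\mathcal P_Z\big(a_k-\frac1LF(\tilde z_k)\big)$
\STATE $w_{k+1}\gets L(a_k-z_{k+1})+F(z_{k+1})-F(\tilde z_k)$, \ $k\gets k+1$
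\UNTIL{$\|w_k\|\le\rho_s/2$}
\STATE $z^{s+1}\gets z_k$, \ $\rho_{s+1}\gets\|w_k\|$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
We begin with the estimate for one stage. The argument is that of \cite{LK,COZ}, and we include it for completeness.

\begin{lemma}\label{lem:stage}
In each stage, for all $k\ge1$, we have $w_k\in T(z_k)$ and $\|w_k\|\le2L\dist(z_0,Z^*)/k$.
\end{lemma}
\begin{proof}
Translate so that $z_0=0$, and put $\hat w=L(a_k-z_{k+1})$. The projection defining $z_{k+1}$ gives $\hat w-F(\tilde z_k)\in\mathcal N_Z(z_{k+1})$, so $w_{k+1}\in T(z_{k+1})$. Since $z_{k+1}\in Z$ and $\mathcal P_Z$ is nonexpansive,
\[
\|w_{k+1}-\hat w\|\le L\|z_{k+1}-\tilde z_k\|\le\big\|\hat w-\tfrac{k}{k+1}w_k\big\|.
\]
Square this and multiply by $(k+1)^2/(2L)$. As $(k+1)\hat w/L=kz_k-(k+1)z_{k+1}$, we get
\begin{align*}
&\frac{(k+1)^2\|w_{k+1}\|^2-k^2\|w_k\|^2}{2L}\le-\ip{(k+1)z_{k+1}-kz_k}{(k+1)w_{k+1}-kw_k}\\
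&\qquad=-k(k+1)\ip{z_{k+1}-z_k}{w_{k+1}-w_k}-(k+1)\ip{z_{k+1}}{w_{k+1}}+k\ip{z_k}{w_k}.
\end{align*}
The first term in the last line is zero for $k=0$ and nonpositive for $k\ge1$ by monotonicity. Hence $\frac{k^2}{2L}\|w_k\|^2+k\ip{z_k}{w_k}$ is nonincreasing and starts at zero. For $z^*\in Z^*$, monotonicity then gives $\frac k{2L}\|w_k\|^2\le-\ip{z_k}{w_k}\le-\ip{z^*}{w_k}\le\|z^*\|\|w_k\|$.
\end{proof}

\begin{theorem}[Convergence rate of Algorithm~\ref{alg}]\label{thm:upper}
Suppose that QDG holds with modulus $\mu\le L$, and let $0<\eps\le1/2$. Algorithm~\ref{alg} reaches a point with $\Gap(z^s)\le R\rho_s\le\eps\mu R^2$ after
\begin{enumerate}[(i)]
\item $O(\kappa/\sqrt\eps)$ queries in general;
\item $O(\kappa\log^2(1/\eps))$ queries if the saddle point is unique;
\item $O(\kappa\log(1/\eps))$ queries if two-sided QFG holds with modulus $\mu$.
\end{enumerate}
\end{theorem}
\begin{proof}
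Stage $0$ has one iteration and gives $\rho_1\le2LR$. For $s\ge1$ let $t_s=\rho_s/(\mu R)$, so that $t_1\le2\kappa$ and $t_{s+1}\le t_s/2$. By \eqref{eq:basic}, it suffices to count the iterations in the stages with $t_s>\eps$. By Lemma~\ref{lem:stage}, stage $s$ has at most $1+4\kappa\theta_s$ iterations, where $\theta_s\triangleq\mu\dist(z^s,Z^*)/\rho_s$.

We always have $\theta_s\le1/t_s$, so stage $s$ has at most $6\kappa/t_s$ iterations. The stages with $t_s>1$ therefore have at most $12\kappa$ iterations in total.

For each integer $0\le i<\log_2(1/\eps)$, at most one stage has $t_s\in(2^{-i-1},2^{-i}]$. For this stage, QDG and \eqref{eq:basic} give $\theta_s\le\sqrt{2/t_s}\le2^{1+i/2}$. In case (ii), Theorem~\ref{thm:eb} gives $\theta_s\le18(i+2)$. In case (iii), Proposition~\ref{prop:weak} gives $\theta_s\le2$. Summing over $i$ proves the three bounds.
\end{proof}

\section{Classes of Problems Attaining the Bounds}
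We now show that no method improves on parts (i) and (ii) of Theorem~\ref{thm:upper}. Rescaling $f$ and $Z$ preserves $\kappa$ and $\Gap/(\mu R^2)$, so one normalization for each $\kappa$ is enough. As usual for oracle bounds, the hard instance and its dimension depend on $N$.

We use the random rotation argument of \cite{WS,CDHS} in the following form. For $\xi\in\R^n$, let $\xi_{\le i}$ be $\xi$ with all coordinates after the $i$-th set to zero. Call a $C^1$ function $\psi$ on $\R^n\times\R^n$ an \emph{$\eta$-chain} if, for each $i=1,\dots,n$,
\[
\psi(\xi,\zeta)=\psi(\xi_{\le i},\zeta_{\le i})\quad\text{whenever}\quad|\xi_j|,|\zeta_j|<\eta\ \text{ for all }j\ge i.
\]
Throughout, $U\in\R^{d\times n}$ has orthonormal columns $u_1,\dots,u_n$.

\begin{lemma}\label{lem:hide}
Let $\psi$ be an $\eta$-chain with $n>N$. Let $X=Y$ be the ball of radius $\varrho$ about $0$ in $\R^d$, where $d\ge n+8n^2\varrho^2/\eta^2$. Let $f_U(x,y)=\bar f(x,y)+\psi(U^\top x,U^\top y)$, where $\bar f$ is $C^1$ and does not depend on $U$. For every method with $N$ queries there is a $U$ such that, with probability at least $3/4$, its output on $f_U$ satisfies $|\ip{u_j}{\hat x}|<\eta$ for all $j>N$.
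\end{lemma}
\begin{proof}
Draw $U$ uniformly, and regard the output as query $N+1$. Consider the run in which query $k$ is answered using the function $\bar f(x,y)+\psi((U^\top x)_{\le k},(U^\top y)_{\le k})$. In this run, query $(x_k,y_k)$ depends only on the seed and $u_1,\dots,u_{k-1}$. Given these, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. So $\ip{u_j}{x_k}$ and $\ip{u_j}{y_k}$ have second moments at most $\varrho^2/(d-n)$. There are at most $2n^2$ such inner products. By Chebyshev's inequality, all are below $\eta$ in absolute value with probability at least $3/4$. On this event, the function used to answer each query equals $f_U$ near that query, so the run coincides with the true run. Finally, fix a $U$ for which the event has conditional probability at least $3/4$.
\end{proof}

\subsection{Strongly Convex Duality Gap}
The construction rests on the formula $\nabla^2P=f_{xx}+f_{yx}^\top(-f_{yy})^{-1}f_{yx}$. At distance about $8^{-\ell}$ from the origin, we make the diagonal Hessian blocks $O(\ell^{-2})$ and keep the singular values of the mixed block $\Omega(\ell^{-1})$. Then $\nabla^2P$ is bounded below at every scale, although the problem becomes worse conditioned as $\ell$ grows. After $O(m)$ scales there is room for a linear system with condition number of order $\kappa m$.

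The building block switches on a bilinear term across one scale. It is constructed in Appendix~\ref{app:switch}.

\begin{lemma}\label{lem:switch}
There is an absolute constant $C_1\ge30$ such that, for every $d$, some $C^2$ convex--concave function $S$ on $\R^d\times\R^d$ has the following properties.
\begin{enumerate}[(a)]
\item $S(x,y)=0$ if $\|x\|,\|y\|\le1$.
\item $S_{xx}=0$ if $\|x\|\le1$, and $\|S_{xx}\|\le C_1/\|x\|$ otherwise. The same holds for $S_{yy}$ with $\|y\|$ in place of $\|x\|$.
\item $S_{yx}\succeq0$ and $\|S_{yx}\|\le2$ everywhere, and $S_{yx}=I$ if $\max\{\|x\|,\|y\|\}\ge5$.
\end{enumerate}
\end{lemma}

Let $G(x)=\gamma(\|x\|)$, where $\gamma(0)=\gamma'(0)=0$ and $\gamma''(t)=\min\{(t-1)_+,1\}$. The eigenvalues of $\nabla^2G(x)$ are $\gamma''(t)$ and $\gamma'(t)/t$ with $t=\|x\|$, and $\gamma'(t)=t-\frac32$ for $t\ge2$. Thus $G$ vanishes on the unit ball, $0\preceq\nabla^2G\preceq I$, and $\nabla^2G\succeq\frac14I$ for $\|x\|\ge2$. Set
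\[
C_2=2C_1,\qquad L_0=2C_2+8,\qquad \mu_0=\frac1{16(C_2+1)}.
\]
For $L\ge L_0$ and an integer $m\ge1$, put $r_j=8^{-j-1}/L$ and
\begin{equation}\label{eq:Phi}
\Phi_m(x,y)\triangleq r_0^2\Big[G\Big(\frac x{r_0}\Big)-G\Big(\frac y{r_0}\Big)\Big]+\sum_{j=1}^{2m}\frac{r_j^2}{j^2}\,S\Big(\frac x{r_j},\frac y{r_j}\Big).
\end{equation}
Both $\Phi_m$ and its gradient vanish when $\|x\|,\|y\|\le r_{2m}$.

\begin{proposition}\label{prop:plant}
Let $g$ be a $C^2$ convex--concave function on $\R^d\times\R^d$ with $\|\nabla g(0)\|\le\frac14$ and, everywhere,
\begin{equation}\label{eq:g}
\|g_{xx}\|,\|g_{yy}\|\le m^{-2},\qquad g_{yx}\succeq m^{-1}I,\qquad\|g_{yx}\|\le L/2.
\end{equation}
Let $f=\Phi_m+g$, and let $X=Y$ be the unit ball. Then Assumption~\ref{as:main} holds with constant $L$, and $P$ and $-D$ are $\mu_0$-strongly convex.
\end{proposition}
\begin{proof}
\emph{Step 1: the Hessian blocks.}
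Fix $(x,y)$. Let $\ell$ be the least $j\in\{1,\dots,m\}$ with $\max\{\|x\|,\|y\|\}>r_j$, and let $\ell=m$ if there is none. We claim that
\begin{equation}\label{eq:blocks}
\|f_{xx}\|,\|f_{yy}\|\le\frac{C_2}{\ell^2},\qquad f_{yx}\succeq\frac1{4\ell}I.
\end{equation}
The $G$ term contributes to $f_{xx}$ only if $\|x\|>r_0$, and then $\ell=1$. So it and $g$ contribute at most $2\ell^{-2}$ together. By (b), the $j$-th term of the sum contributes only if $r_j<\|x\|$, which forces $j\ge\ell$. These terms contribute at most $C_1\ell^{-2}\sum_{j:\,r_j<\|x\|}r_j/\|x\|\le\frac87C_1\ell^{-2}$. This bounds $f_{xx}$, and $f_{yy}$ is handled in the same way.

Every summand of $f_{yx}$ is $\succeq0$. If $\ell=m$, the second claim follows from \eqref{eq:g}. If $\ell<m$, then by (c) each term with $\ell<j\le2\ell$ contributes exactly $j^{-2}I$, and these coefficients sum to at least $1/(4\ell)$. This proves \eqref{eq:blocks}. Also $\|f_{yx}\|\le4+L/2$, so $\|\nabla^2f\|\le C_2+4+L/2\le L$.

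\noindent\emph{Step 2: away from the origin.}
For $0<\tau\le m^{-2}$, let $f^\tau=f-\frac\tau2\|y\|^2$ and $P^\tau(x)=\max_{y\in Y}f^\tau(x,y)$ for $x\in\R^d$. If $\|x\|>2r_0$, then $f_{xx}\succeq\frac14I\succeq\mu_0I$ for every $y$. Hence $P^\tau-\frac{\mu_0}2\|\cdot\|^2$ is convex near each such $x$.

\noindent\emph{Step 3: near the origin.}
Let $\|x\|<3r_0$ and $\|y\|=1$. All summands of $f^\tau(0,\cdot)$ are concave, and only $g$ can have a nonzero gradient at the origin. Using the explicit form of the $G$ term and the Lipschitz bound, we obtain
\[
\ip{\nabla_yf^\tau(x,y)}{y}\le-\big(1-\tfrac32r_0\big)+\tfrac14+3Lr_0=-\tfrac38+\tfrac32r_0<0.
\]
So the unique maximizer $y(x)$ of $f^\tau(x,\cdot)$ over $Y$ is interior and solves $\nabla_yf^\tau=0$. By the implicit function theorem it is $C^1$ in $x$. Applying \eqref{eq:blocks} at $(x,y(x))$, and using $\tau\le\ell^{-2}$, gives
\[
\nabla^2P^\tau(x)=f_{xx}+f_{yx}^\top(\tau I-f_{yy})^{-1}f_{yx}\succeq\frac{\ell^2}{C_2+1}\cdot\frac1{16\ell^2}\,I=\mu_0I.
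\]

By Steps 2 and 3, $P^\tau-\frac{\mu_0}2\|\cdot\|^2$ is locally convex on all of $\R^d$, and hence convex. Letting $\tau\to0$ proves the claim for $P$. For $-D$, apply the same two steps to $-f$ with the variables exchanged. The mixed block becomes $-f_{yx}^\top$, which has the same singular values.
\end{proof}

A first consequence is that Theorem~\ref{thm:eb} is sharp, already in the plane.

\begin{corollary}\label{cor:sharp}
There is a problem on $[-1,1]^2$ satisfying Assumption~\ref{as:main}, with $P$ and $-D$ strongly convex and $z^*=0$, such that $\|F(z)\|=O\big(\|z\|/\log(1/\|z\|)\big)$ as $z\to0$. In particular it is not metrically subregular, and the logarithm in Theorem~\ref{thm:eb} cannot be replaced by a function of smaller order.
\end{corollary}
\begin{proof}
Take $d=1$, $L=L_0$ and $g=xy/m$, and let $m\to\infty$. Lemma~\ref{lem:switch} gives $\|\nabla S(z)\|\le(C_1+2)\|z\|$, so the functions and their gradients converge uniformly on bounded sets. The limit inherits the conclusions of Proposition~\ref{prop:plant}. If $\|z\|\le r_j$ with $j\ge1$, only the terms of index greater than $j$ contribute to its gradient. Therefore $\|F(z)\|\le(C_1+2)\|z\|/j$.
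\end{proof}

We can now prove the main lower bound.

\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa_0,c,C>0$ with the following property. For all $\kappa\ge\kappa_0$, all $N\ge1$ and every first-order method with $N$ queries, there is a problem with $L/\mu=\kappa$ in which $P$ and $-D$ are $\mu$-strongly convex and, with probability at least $3/4$,
\[
\Gap(\hat z)\ge c\,\kappa^{-2}\exp\big(-C\sqrt{N/\kappa}\big)\,\mu R^2.
\]
Consequently, for $\eps\le\kappa^{-3}$ the complexity of this class is $\Theta(\kappa\log^2(1/\eps))$. The same holds for the class of problems with QDG and a unique saddle point.
\end{theorem}
\begin{proof}
Take $\mu=\mu_0$ and $L=\mu_0\kappa\ge L_0$. Let $X=Y$ be the unit ball, so that $R^2=8$. Set
\[
n=2N,\qquad m=\big\lceil\sqrt{N/L}\,\big\rceil,\qquad\Lambda=\frac L4,\qquad q=1-\frac2{m\Lambda}\in[\tfrac12,1),\qquad r=r_{2m}.
\]
Write $\xi=U^\top x$ and $\zeta=U^\top y$.

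\noindent\emph{Step 1: a linear system at scale $r$.}
We use a chain of the kind familiar from lower bounds for linear equations \cite{Nem}. Choose $\beta>0$ so that $x^*\triangleq\beta\sum_{i=1}^nq^{i-1}u_i$ has norm $r$, and let
\begin{equation}\label{eq:g0}
g^0(x,y)=\Lambda\Big(\ip xy-q\sum_{i=1}^{n-1}\xi_i\zeta_{i+1}-\beta\zeta_1\Big).
\end{equation}
Then $g^0_{yx}\succeq\frac2mI$, $\|g^0_{yx}\|\le L/2$ and $\|\nabla g^0(0)\|=\Lambda\beta\le\Lambda r_0<\frac14$. So Proposition~\ref{prop:plant} applies to $f^0=\Phi_m+g^0$. Both $\nabla g^0$ and $\nabla\Phi_m$ vanish at $(x^*,0)$, which is therefore the saddle point of $f^0$. Moreover
\begin{equation}\label{eq:tail}
\sum_{j>N}\ip{u_j}{x^*}^2=\frac{q^{2N}}{1+q^{2N}}\,r^2\ge\tfrac12q^{2N}r^2.
\end{equation}

\noindent\emph{Step 2: a perturbation that is an $\eta$-chain.}
Fix $\delta>0$ with $2\Lambda\delta\le m^{-2}$ and $2n\Lambda\delta\le\frac{\mu_0}{32}q^{2N}r^2$. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. For $B\ge1$ define
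\[
\omega(s,t)=st\,\chi\big(B^{-1}\log(s^2+t^2)\big),\qquad\omega(0,0)=0.
\]
This smooth function vanishes near the origin and equals $st$ when $s^2+t^2\ge e^{-B}$. The derivatives of $\log(s^2+t^2)$ of order $k=1,2$ are $O((s^2+t^2)^{-k/2})$. Hence every term of $\nabla^2\omega$ that contains a derivative of $\chi$ is $O(1/B)$, uniformly on $\R^2$. For $B$ large we thus have
\[
|\omega-st|\le\delta,\qquad|\omega_{ss}|,|\omega_{tt}|\le\delta,\qquad|\omega_{st}|\le1+\delta.
\]
Define
\begin{align*}
\psi(\xi,\zeta)&=-\Lambda\Big(q\sum_{i=1}^{n-1}\omega(\xi_i,\zeta_{i+1})+\beta\zeta_1\Big),\\
g(x,y)&=\Lambda\ip xy+\tfrac{\Lambda\delta}2\big(\|x\|^2-\|y\|^2\big)+\psi(U^\top x,U^\top y).
\end{align*}
Both $g_{xx}$ and $-g_{yy}$ lie between $0$ and $2\Lambda\delta I$. Also $\|g_{yx}-\Lambda I\|\le\Lambda(q+\delta)\le\Lambda-1/m$, and $\nabla g(0)=\nabla g^0(0)$. So Proposition~\ref{prop:plant} applies to $f=\Phi_m+g$, for every $d$ and $U$. This $f$ is the hard instance. Since $|f-f^0|\le n\Lambda\delta$ on $Z$, the duality gaps of $f$ and $f^0$ differ by at most $2n\Lambda\delta$.

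Choose $0<\eta\le\frac12\beta q^{n-1}$ so small that $\omega=0$ on $(-\eta,\eta)^2$. If $|\xi_j|,|\zeta_j|<\eta$ for all $j\ge i$, the terms $\omega(\xi_j,\zeta_{j+1})$ with $j\ge i$ vanish. The other terms involve only the first $i$ coordinates. Thus $\psi$ is an $\eta$-chain.

\noindent\emph{Step 3: the error of the output.}
Take $d$ and $U$ from Lemma~\ref{lem:hide}. With probability at least $3/4$ we have $|\ip{u_j}{\hat x}|\le\frac12\ip{u_j}{x^*}$ for all $j>N$. Then \eqref{eq:tail} gives $\|\hat x-x^*\|^2\ge\frac18q^{2N}r^2$, and so
\[
\Gap(\hat z)\ge\frac{\mu_0}2\|\hat x-x^*\|^2-2n\Lambda\delta\ge\frac{\mu_0}{32}q^{2N}r^2.
\]
Since $q\ge e^{-2(1-q)}$ and $\sqrt{N/L}\le m\le\sqrt{N/L}+1$,
\begin{equation}\label{eq:balance}
q^{2N}\ge e^{-32N/(mL)}\ge e^{-32\sqrt{N/L}},\qquad r^2=8^{-4m-2}L^{-2}\ge8^{-6}L^{-2}e^{-9\sqrt{N/L}}.
\end{equation}
As $L=\mu_0\kappa$, this proves the first claim.

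If $\eps\le\kappa^{-3}$ and $\kappa_0\ge c^{-2}$, then $c\kappa^{-2}\ge\eps^{5/6}$. The first claim then rules out an $\eps$-solution whenever $C\sqrt{N/\kappa}<\frac16\log(1/\eps)$. Theorem~\ref{thm:upper}(ii) gives the matching upper bound for both classes.
\end{proof}

The squared logarithm is not caused by nonlinear coupling. It also occurs in the composite setting of primal--dual splitting methods.

\begin{corollary}\label{cor:bilinear}
Consider problems $\min_{x\in X}\max_{y\in Y}\Gamma(x)+\ip{\mathcal Ax-b}{y}$, where $\Gamma$ is finite and convex but possibly nonsmooth, $\|\mathcal A\|\le L$, QDG holds with modulus $\mu$, and the saddle point is unique. Consider deterministic methods that know $\Gamma$ and access $(\mathcal A,b)$ through the map $(x,y)\mapsto(\mathcal Ax-b,\mathcal A^\top y)$. For $\kappa$ above an absolute constant and $\eps\le\kappa^{-3}$, the optimal number of calls to this map is $\Theta(\kappa\log^2(1/\eps))$.
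\end{corollary}
\begin{proof}
See Appendix~\ref{app:bilinear}.
\end{proof}

\subsection{Multiple Saddle Points}
We finally show that uniqueness cannot be dropped from Theorem~\ref{thm:upper}(ii). The instance is a high-dimensional version of Example~2. The growth of $P$ is witnessed by a dual solution that takes many queries to find.

\begin{theorem}\label{thm:multi}
For all $N\ge\kappa\ge54$ and every first-order method with $N$ queries, there is a problem with QDG and $L/\mu=\kappa$ such that $\Gap(\hat z)\ge10^{-6}(\kappa/N)^2\mu R^2$ with probability at least $3/4$. Consequently, for $\eps\le10^{-7}$ the complexity under QDG is $\Theta(\kappa/\sqrt\eps)$.
\end{theorem}
\begin{proof}
Set $n=2N$, $\nu=54/\kappa$ and $a_j=1-\frac j{2n}$ for $j=1,\dots,n$. Let $X=Y$ be the ball of radius $\varrho=\nu n^{3/2}$, and note that $\varrho\ge2\|a\|$. Let $K=\{p\in\R^n:p_1\ge\dots\ge p_n\ge0\}$, with the convention $p_{n+1}=0$. Let $h(t)=\frac12t^2-\frac12(|t|-1)_+^2$ be the Huber function. Define
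\begin{align*}
Q(\xi,p)&=\sum_{j=1}^n\Big[\min\{p_j-p_{j+1},1\}\,h(\xi_j-a_j)+\tfrac12\big(|\xi_j-a_j|-1\big)_+^2\Big],\\
\psi(\xi,\zeta)&=\max_{p\in K}\big\{Q(\xi,p)+\ip\zeta p-\tfrac12\|p\|^2\big\},\\
f(x,y)&=\psi(U^\top x,U^\top y)-\tfrac12\|y\|^2=\max_{p\in K}\big\{Q(U^\top x,p)-\tfrac12\|y-Up\|^2\big\}.
\end{align*}

\noindent\emph{Step 1: convexity and smoothness.}
On $\R^n\times K$, the function $Q$ is convex in $\xi$ and concave in $p$. The last formula thus shows that $f$ is convex--concave. The gradient $\nabla_\xi Q$ is $1$-Lipschitz in $\xi$ and $2$-Lipschitz in $p$. Let $p$ and $p'$ be the maximizers at $(x,y)$ and $(x',y')$. Adding the two strong concavity inequalities gives $\|p-p'\|\le2\|x-x'\|+\|y-y'\|$. By Danskin's theorem, $\nabla_xf=U\nabla_\xi Q(U^\top x,p)$ and $\nabla_yf=Up-y$. These change by at most $5\|x-x'\|+2\|y-y'\|$ and $2\|x-x'\|+2\|y-y'\|$, respectively. So we may take $L=6$.

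\noindent\emph{Step 2: growth.}
Since $Q\ge0$ and $Q(a,\cdot)=0$, we have $D(y)=-\frac12\dist(y,UK)^2$. Hence $f^*=0$ and $Y^*=Y\cap UK$. Projection onto a convex cone does not increase the norm, so $-D(y)=\frac12\dist(y,Y^*)^2$ on $Y$.

The vector with entries $p^\dagger_j=\nu(n+1-j)$ lies in $K$ and has norm at most $\varrho$. As $\nu\le1$,
\begin{equation}\label{eq:Pmulti}
P(x)\ge f(x,Up^\dagger)\ge Q(U^\top x,p^\dagger)\ge\tfrac\nu2\|U^\top x-a\|^2.
\end{equation}
Thus $X^*=\{x\in X:U^\top x=a\}$. Given $x\in X$, put $e=\|U^\top x-a\|$, $x'=x+U(a-U^\top x)$ and $t=e/(e+\varrho/2)$. The point $(1-t)x'+tUa$ has norm at most $(1-t)(\varrho+e)+t\varrho/2=\varrho$, so it lies in $X^*$. Its distance from $x'$ is $t\|x-UU^\top x\|\le2e$. Hence $\dist(x,X^*)\le3e$, and QDG holds with $\mu=\nu/9=L/\kappa$.

\noindent\emph{Step 3: the chain property.}
Write $h_j=h(\xi_j-a_j)$. At $\xi=0$ these numbers equal $a_j^2/2$ and are strictly decreasing. So there is $0<\eta\le\frac1{2n}$ such that, for each $i$, the conditions $|\xi_j|,|\zeta_j|<\eta$ for $j\ge i$ imply $h_j\le h_i-n\eta$ for $j>i$. They also imply $|\xi_j-a_j|<1$ for $j\ge i$, and $h_i+\zeta_i\le1$. Under these conditions, for $p\in K$, the terms of index $j\ge i$ in the objective defining $\psi$ sum to at most
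\[
h_i(p_i-p_{i+1})+(h_i-n\eta)p_{i+1}+\zeta_ip_i+n\eta\,p_{i+1}-\tfrac12p_i^2=(h_i+\zeta_i)p_i-\tfrac12p_i^2.
\]
The right side does not decrease when $p_i$ is replaced by $\min\{p_i,1\}$. The resulting value is attained by $p'=(p_1,\dots,p_{i-1},\min\{p_i,1\},0,\dots,0)\in K$. Passing from $p$ to $p'$ does not decrease the terms of index $j<i$. So the maximum may be restricted to vectors supported on the first $i$ coordinates. For those, the objective does not involve $\xi_j$ or $\zeta_j$ with $j>i$. Hence $\psi$ is an $\eta$-chain.

\noindent\emph{Step 4: the error of the output.}
Take $d$ and $U$ from Lemma~\ref{lem:hide}. Since $a_j\ge\frac12$ and $\eta\le\frac14$, inequality \eqref{eq:Pmulti} gives $\Gap(\hat z)\ge\nu N/32$ with probability at least $3/4$. We have $\mu R^2=8\mu\varrho^2=64\nu^3N^3/9$. The ratio of these quantities is $9/(2048\nu^2N^2)\ge10^{-6}\kappa^2/N^2$. Theorem~\ref{thm:upper}(i) gives the matching upper bound.
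\end{proof}

\begin{remark}
In this instance $f(x^*,\cdot)=D$ for every $x^*\in X^*$, so the dual half of two-sided QFG holds. One-sided growth was proposed for study in \cite{MJH}. The theorem shows that it cannot give a rate better than $1/N^2$ in general, even together with QDG.
\end{remark}

\section{Conclusion and Future Directions}
Quadratic growth of the primal and dual functions does not give a dimension-free linear rate for saddle point problems. With a unique solution it falls short by exactly one logarithmic factor, both in the error bound and in the oracle complexity. Strong convexity of the duality gap does not remove this factor. With multiple solutions the optimal rate is only $1/N^2$.

Two questions remain open. The solution set in Theorem~\ref{thm:multi} has dimension larger than the number of queries, and we do not know the complexity when this dimension is bounded. Also, the proof of Theorem~\ref{thm:eb} works in arbitrary norms, whereas Lemma~\ref{lem:stage} is Euclidean. It would be useful to find the optimal rate under QDG in the Bregman setting of \cite{MJH}.

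\begin{appendices}
\section{Proof of Lemma~\ref{lem:switch}}\label{app:switch}
Fix a smooth function $\varpi$ on $[0,\infty)$ with $\varpi(t)=t$ on $[0,2]$, $\varpi=0$ on $[5,\infty)$ and $|\varpi'|\le1$. Let $\pi(x)=\varpi(\|x\|)x/\|x\|$, with $\pi(0)=0$. Its Jacobian $\pi'(x)$ is symmetric with eigenvalues $\varpi'(t)$ and $\varpi(t)/t$, where $t=\|x\|$. Hence $\|\pi'\|\le1$, and also $\|\pi\|\le5$.

We can write $\pi(x)=\alpha(\|x\|^2)x$ for a fixed smooth function $\alpha$. The second derivative of $\pi$ in a direction $e$ is
\[
4\alpha''\ip xe^2x+2\alpha'\|e\|^2x+4\alpha'\ip xe\,e.
\]
So the Hessian in $x$ of $\ip{\pi(x)}{\pi(y)}$ vanishes unless $2\le\|x\|\le5$, and its norm is at most a constant $C_0\ge1$ that does not depend on $d$.

Let $H(x)=\vartheta(\|x\|)$, where $\vartheta(0)=\vartheta'(0)=0$ and $\vartheta''(t)=\min\{(t-1)_+,1,(6-t)_+\}$. Then $\vartheta'(t)=t-\frac32$ on $[2,5]$ and $\vartheta'(t)=4$ on $[6,\infty)$. Thus $H$ is $C^2$, vanishes on the unit ball, and satisfies $0\preceq\nabla^2H\preceq I$. Moreover $\nabla^2H\succeq\frac14I$ for $2\le\|x\|\le5$, and $\|\nabla^2H\|\le4/\|x\|$ for $\|x\|\ge6$. Define
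\[
S(x,y)=\ip xy-\ip{\pi(x)}{\pi(y)}+4C_0\big(H(x)-H(y)\big).
\]
Property (a) is immediate. The bounds above give $S_{xx}\succeq0$ everywhere and $S_{xx}=0$ for $\|x\|\le1$. They also give $\|S_{xx}\|\le5C_0$ for $\|x\|\le6$ and $\|S_{xx}\|\le16C_0/\|x\|$ for $\|x\|\ge6$. The same holds for $-S_{yy}$ with $y$ in place of $x$. So $S$ is convex--concave and (b) holds with $C_1=30C_0$. Finally $S_{yx}=I-\pi'(y)\pi'(x)$, which gives (c). \qed

\section{Proof of Corollary~\ref{cor:bilinear}}\label{app:bilinear}
\emph{Upper bound.}
Let $F(x,y)=(\mathcal A^\top y,b-\mathcal Ax)$ and $T=F+\partial(\Gamma+\iota_Z)$, where $\iota_Z$ is the indicator function of $Z$. In Algorithm~\ref{alg}, replace the projection defining $z_{k+1}$ by the proximal map of $(\Gamma+\iota_Z)/L$. Inequality \eqref{eq:basic} and the proofs of Theorem~\ref{thm:eb}, Lemma~\ref{lem:stage} and Theorem~\ref{thm:upper} are unchanged.

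\smallskip
\noindent\emph{Lower bound.}
We use the objects from Step~1 of the proof of Theorem~\ref{thm:lower}, now with $L=\mu_0\kappa/3$. Write \eqref{eq:g0} as $g^0=\ip{Ax-b}y$, and put $\lambda=L/2\ge\|A\|$. On the set $\|x\|\le1$, $\|s\|\le3$, $\|y\|\le2$, consider the problem with primal variable $(x,s)$ and objective
\[
\tilde f=\Gamma(x,s)+\ip{Ax-\lambda s-b}{y},\qquad\Gamma(x,s)\triangleq\max_{\|y'\|\le1}\big\{\Phi_m(x,y')+\lambda\ip s{y'}\big\}.
\]
The function $\Gamma$ is finite, convex and independent of $U$. The coupling matrix has norm at most $L$. With $e=s-A(x-x^*)/\lambda$ and $b=Ax^*$, we have
\[
\tilde f=\max_{\|y'\|\le1}\big\{f^0(x,y')+\lambda\ip e{y'-y}\big\}.
\]
Here $\|e\|\le5$, and for each $x$ the vector $e$ can take any value in the unit ball. Let $P^0,D^0$ and $\tilde P,\tilde D$ be the primal and dual functions of $f^0$ and $\tilde f$. Maximizing over $y$ gives the first inequality below. Restricting to $\|e\|\le1$ and applying the minimax theorem gives the second:
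\[
\tilde P(x,s)\ge P^0(x)+\lambda\|e\|,\qquad\tilde D(y)\le\max_{\|y'\|\le1}\big\{D^0(y')-\lambda\|y-y'\|\big\}.
\]
Since $f^0(x^*,0)=0$, we have $P^0(x)\ge\frac{\mu_0}2\|x-x^*\|^2$ and $D^0(y')\le-\frac{\mu_0}2\|y'\|^2$. Also $\|s\|^2\le2\|x-x^*\|^2+10\|e\|$ and $\|y\|^2\le2\|y'\|^2+6\|y-y'\|$. As $\lambda\ge2\mu_0$, it follows that
\[
\tilde P(x,s)-\tilde D(y)\ge\frac{\mu_0}6\big(\|x-x^*\|^2+\|s\|^2+\|y\|^2\big).
\]
A saddle point exists, so it is $(x^*,0,0)$, and QDG holds with modulus $\mu_0/3=L/\kappa$.

Take $d=4N+2$. After query $k$, choose $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to the $x$ and $y$ components of all queries so far. After the output, choose $u_{N+1},\dots,u_n$ in the same way, orthogonal also to $\hat x$. By \eqref{eq:g0}, the answer to query $k$ depends only on $u_1,\dots,u_k$, so these choices are consistent. Then \eqref{eq:tail} gives $\|\hat x-x^*\|^2\ge\frac12q^{2N}r^2$. The diameter of the domain is an absolute constant, and \eqref{eq:balance} completes the proof as in Theorem~\ref{thm:lower}. \qed
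\end{appendices}

\end{document}
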